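# The Network Bandit Oracle at Every Horizon in Õ(NM) Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Regret in a network bandit is measured against an oracle that knows the mean rewards and follows a best walk of exactly $T$ edges in a directed graph with $N$ nodes and $M\ge N$ edges. Its reward was known to be computable in $\tilde O(NM)$ time when $T=\tilde O(N)$, and when $T$ exceeds a threshold of order $N^2$. Between these horizons, the standard methods need up to about $N^3$ time even on sparse graphs. We close this gap.

For arbitrary real edge rewards, a randomized algorithm uses $\tilde O(NM)$ expected arithmetic operations to build a structure of size $\tilde O(N^2)$. Given any two nodes and any $T$, the structure returns a best $T$-edge walk between them, in compressed form, in $\tilde O(N)$ operations. With probability at least $1-N^{-2}$ all its answers are exact. We also show that, from each starting node, $\tilde O(N)$ plans of the form "walk, repeat one closed walk, walk" contain an optimal solution for every horizon. Under the min-plus convolution hypothesis, known reductions rule out a polynomial improvement of either running time with the other held fixed.

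## 1 Preliminaries

A network bandit, as introduced by Jones [1], has an arm at each node of a directed graph $G=(V,E)$, with $|V|=N\ge2$ and $|E|=M\ge N$. Loops are allowed. In one step the player crosses an edge $(i,j)$, pays $w_{i,j}$ and receives a sample of arm $j$, whose mean is $\bar X_j$. The expected reward of this step is
$$r(i,j)=\bar X_j-w_{i,j}.$$
We let $r$ be an arbitrary real function on $E$, and assume nothing about connectivity or loops.

For a walk $W$, let $|W|$ be its number of edges and $r(W)$ its total reward. Define
$$D(i,j,T)=\max\{r(W): W\text{ leads from }i\text{ to }j,\ |W|=T\},$$
with $\max\emptyset=-\infty$. The oracle that starts at $i$ earns $L(i,T)=\max_jD(i,j,T)$. For a fixed node $v$, the recursion
$$D(v,y,t+1)=\max_{(y',y)\in E}\{D(v,y',t)+r(y',y)\}\tag{1}$$
costs $O(M)$ for each value of $t$.

**Problem 1 (Oracle Problem).** *Preprocess $(G,r)$ so that, for any query $(i,j,T)$, the value $D(i,j,T)$ and a walk attaining it can be found quickly.*

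**Notation.** A walk is *optimal* if it has maximum reward among the walks with the same ends and length. Every contiguous part of an optimal walk is optimal. We write $UW$ for concatenation and $C^x$ for $x$ repetitions of a closed walk. A single node is a simple path, and a loop is a simple cycle. The graph $G^{\rm rev}$ has the edges of $G$ reversed, with the same rewards.

By adding isolated nodes we assume $N=2^\lambda$, which affects only constants. The symbol $\tilde O$ hides powers of $\log N$, and no dependence on $T$ or on the rewards. Integer arithmetic, adding or comparing rewards, and multiplying a reward by an integer each cost one operation.

## 2 Overview

Jones [1] computes the oracle by dynamic programming in $O(TM)$ time. He notes that $O(NM)$ time is enough under two conditions. The first is *inertial play*: every node has a loop, and staying at a node costs no more than entering it. The second is *non-degeneracy*: the horizon is long enough for the oracle to use a solution with the best long-run reward rate. He also shows how the oracle changes character when either condition fails, and asks how much information optimal play requires. We remove both conditions from the $NM$ bound, at the price of randomization and logarithmic factors. We also bound the number of plans that the oracle needs to remember.

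The same problem is studied as the computation of max-plus matrix powers and of shortest walks with a prescribed number of edges. Both ends of the range of horizons are understood.

- For short horizons, recursion (1) is conditionally optimal by Kociumaka and Polak [2]. Vassilevska Williams, Xi, Xu and Zwick [3] give a structure with $\tilde O(NM)$ preprocessing, $\tilde O(N^2)$ space and $\tilde O(N)$ query time for shortest paths with *at most* $T$ edges, in graphs without negative cycles. Such paths are simple. They point out that the usual sampling arguments run into difficulty for walks with *exactly* $T$ edges.
- For horizons beyond a threshold of order $N^2$, the values are given by the CSR expansion of Sergeev and Schneider [4]. Nishida [5] computes such an expansion in $O(N(M+N\log N))$ time.

For the horizons in between, the best general methods we know of are (1) and repeated squaring of dense $N\times N$ max-plus matrices. The normal form of Almagor et al. [6] for one-letter weighted automata covers these horizons, with quadratic size and polynomial running time. Quadratic time is known for unbounded knapsack [7, 8], which is the special case where all cycles pass through one node.

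We obtain the three bounds of [3] for exact lengths, arbitrary real rewards and all horizons (Theorem 1). In particular, the oracle's rewards from all starting nodes at any given horizon are found, with high probability, in $\tilde O(NM)$ expected time. On sparse graphs this is $\tilde O(N^2)$.

The idea is as follows. A long optimal walk can be chosen to spend an $\Omega(1/\log N)$ fraction of its time repeating one closed walk, say of length $c$ at a node $u$. We treat these repetitions as a reserve. A partial walk can borrow from the reserve until its length falls into one of a few windows of width about $c$. Partial walks padded to the same length can be compared exactly, even when they are padded with different cycles. So a table with $\tilde O(c)$ entries per node replaces one with $T$ entries per node. By random sampling, only $\tilde O(N/c)$ choices of $u$ are needed.

The smaller table has cyclic dependencies with rewards of both signs, so neither (1) nor Dijkstra's algorithm fills it in time. We fill it by a pruned search along heavy paths, taken in random order.

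### 2.1 Example

Let three cycles meet only at a node $u$. One has length $c\ge2$ and reward $0$, one has length $c+1$ and reward $-1$, and one is a loop with reward $-2$. The graph has $2c$ nodes. For $T=kc+b$ with $0\le b<c$,
$$D(u,u,T)=-b-\max(0,\,b-k).$$
If $k\ge b$, the best walk takes the long cycle $b$ times and then repeats the cycle of length $c$. If $k<b$, it takes the loop $b-k$ times and then repeats the long cycle.

**Remarks.** The periodic regime starts only when $T$ is of order $N^2$. Before then, the repeated cycle need not have the best mean, and the rest of the walk can have order $N^2$ edges. Still, $2c-1$ plans cover all horizons. Theorem 2 shows that this last feature holds in every network, up to logarithmic factors.

## 3 Solution Space

### 3.1 Few Cycles Suffice

The first lemma uses the exchange argument of Eisenbrand and Shmonin [9]. Similar bounds on the number of cycles are used for counter automata [10].

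**Lemma 1.** *If $D(i,j,t)$ is finite, it is attained by a walk*
$$P_0\,C_1^{x_1}P_1\cdots C_\rho^{x_\rho}P_\rho$$
*where the $P_k$ are simple paths, the $C_k$ are simple cycles, every $x_k\ge1$, and $\rho\le3\lambda$.*

**Proof.** Consider all optimal walks written in this form, but allow any $\rho\geq 0$ and let the $P_k$ be arbitrary walks. Choose one that minimizes $\sum_k|P_k|$ and, subject to that, $\rho$. If some $P_k$ repeated a node, it would contain a simple cycle as a contiguous part. Making that cycle a new factor would decrease $\sum_k|P_k|$. So all the $P_k$ are simple.

Suppose two different subsets $I,J\subseteq\{1,\dots,\rho\}$ satisfy $\sum_I|C_k|=\sum_J|C_k|$. After removing common elements, they are disjoint and nonempty. We may add $1$ to the exponents in $I$ and subtract $1$ from those in $J$, or do the opposite. Both changes preserve the ends and the length, so by optimality neither changes the reward. Repeating the first change removes a cycle and leaves $\sum_k|P_k|$ unchanged, a contradiction.

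Hence the $2^\rho$ subset sums are distinct, and $2^\rho\le(\rho+1)N$. For $\rho\ge3$ we have $\rho+1\le2^{2\rho/3}$, so $\rho\le3\lambda$. For $\rho\le 2$ the bound is immediate. ■

### 3.2 Reaches

We use the sampling method of Ullman and Yannakakis [11] at all scales at once, as is also done in [3]. Give each node an independent *reach* $\ell(v)\in\{1,\dots,N\}$ with
$$\mathbb P[\ell(v)\ge n]=\min(1,32\lambda/n)\qquad(1\le n\le N).$$
Then $\mathbb E\,\ell(v)\le32\lambda(\lambda+1)\le64\lambda^2$. Redraw all the reaches until
$$\sum_v\ell(v)\le128\lambda^2N.\tag{2}$$
Each draw is accepted with probability at least $1/2$.

For each pair of ends and each length, fix a simple path of maximum reward among the simple paths with those ends and that length, if there is one. Likewise, for each node and length, fix a best simple cycle of that length through that node. We call these *reference* paths and cycles. They appear only in the analysis.

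**Definition 1.** *The reaches are* good *if every set of $n$ nodes that is consecutive on a reference path, or is the node set of a reference cycle, contains a node of reach at least $\min(N,4n)$.*

There are at most $2N^5$ such sets. In one draw, each fails with probability at most $e^{-8\lambda}\le N^{-11}$. Conditioning on (2) at most doubles the total, so the reaches are good with probability at least $1-N^{-4}$. Reaches that are good for $G$ are also good for $G^{\rm rev}$, with the reference paths and cycles reversed.

Call $c$ a *period* of $v$ if $1\le c\le\ell(v)$ and $D(v,v,c)$ is finite. For each period fix an optimal closed walk $C_{v,c}$ of length $c$ at $v$.

**Lemma 2.** *Suppose the reaches are good. Every finite $D(i,j,t)$ is attained by a concatenation, in some order, of at most $10\lambda$ reference paths and at most $3\lambda$ powers $C_{v,c}^{\,x}$, where $c$ is a period of $v$.*

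**Proof.** Take the walk of Lemma 1. Replace each cycle by the reference cycle of the same length through its base node. Such a cycle $C$ contains a node $v$ with $\ell(v)\ge|C|$. If $v$ is not the base node, write $C=AA'$, where $A$ and $A'$ are simple paths meeting at $v$, and use $C^x=A(A'A)^{x-1}A'$.

There are now at most $3\rho+1\le10\lambda$ simple paths. Replace each by its reference path, and each repeated closed walk by the corresponding $C_{v,c}$. No replacement decreases the reward. ■

### 3.3 Short Queries and Reserves

Call a query $(i,j,T)$ *short* if some optimal walk for it visits a node $v$ with $T\le64\lambda^2\ell(v)$. We can afford to run (1) from every $v$ to this depth, in both directions, so short queries are easy.

For the other queries, draw $14\lambda$ independent uniformly random orders of $\{1,\dots,N\}$. They will break ties between periods. A *setting* is a tuple $\sigma=(u,\delta,B,\pi)$ in which

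- $u$ is a node;
- $\delta$ is a power of two with $\ell(u)<\delta\le N^2$;
- $B\in\{2\delta,4\delta,\dots,2\lambda\delta\}$;
- $\pi$ is one of the random orders.

Each node $u$ has $O(\lambda^3)$ settings. In a setting we put $Q=64\lambda^2\delta$.

Fix a query and a node $u$. For a period $c$ of $u$, let $\kappa(c)$ be the least value of $|U|+|W|$ over the optimal walks for the query that have the form $UC_{u,c}^{\,x}W$. Put $\kappa(c)=\infty$ if there are none. Thus $T-\kappa(c)$ is the largest reserve that $c$ can provide. Define
$$S(B)=\{c:\ T-\kappa(c)\ge B\}.$$

**Definition 2.** *The setting $(u,\delta,B,\pi)$* serves *the query if $S(B)$ is nonempty and its $\pi$-first element $c^*$ satisfies $c^*\in S(B+2\delta)$ and $\kappa(c^*)\le Q$.*

The next claim is the usual exchange argument for long horizons, as in [4, 5].

**Claim 1.** *If $T-\kappa(c)\ge N^2$, then $\kappa(c)<2N^2$.*

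**Proof.** Let $UC_{u,c}^{\,x}W$ attain $\kappa(c)$. Since $c\le N$, we have $x\ge N$. Suppose $U$ or $W$ has at least $Nc$ edges. Two of its positions $0,c,\dots,Nc$ are at the same node, so it contains a closed walk $Z$ of length $kc$ with $1\le k\le N$.

We may trade $k$ copies of $C_{u,c}$ for a second copy of $Z$, or trade $Z$ for $k$ more copies of $C_{u,c}$. By optimality neither trade changes the reward. The second one contradicts the minimality of $\kappa(c)$. ■

**Lemma 3.** *Suppose the reaches are good. With probability at least $1-N^{-3}$ over the orders, every query with finite value is short or is served by some setting.*

**Proof.** Take a query that has finite value and is not short, so that $T>64\lambda^2$. Let $\delta$ be the largest power of two with $\delta\le N^2$ and $32\lambda^2\delta\le T$.

Every node $v$ on an optimal walk has $\ell(v)<\delta$. This is clear if $\delta=N^2$, and otherwise it follows from $64\lambda^2\ell(v)<T<64\lambda^2\delta$. By goodness, each reference path in the walk of Lemma 2 then has fewer than $\delta$ nodes. So one of the powers in that walk has length at least
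$$\frac{T-10\lambda\delta}{3\lambda}\ge\frac{32\lambda-10}{3}\,\delta\ge2(\lambda+1)\delta.$$
Let $u$ be its base node, and put $S_k=S(2k\delta)$. Then $S_1\supseteq\dots\supseteq S_{\lambda+1}\ne\emptyset$. None of these choices depends on the orders.

*Case $\delta=N^2$.* By Claim 1, every $c\in S_1$ has $\kappa(c)<2\delta\le Q$. Since $T\ge32\delta$, it also lies in $S_2$. So $(u,\delta,2\delta,\pi)$ serves the query for every $\pi$.

*Case $\delta<N^2$.* Here $T<Q$, so every finite $\kappa(c)$ is at most $Q$. Since $|S_1|\le2^\lambda$, some $k\le\lambda$ has $|S_k|\le2|S_{k+1}|$. The first element of $S_k$ in a random order lies in $S_{k+1}$ with probability at least $1/2$. In that event $(u,\delta,2k\delta,\pi)$ serves the query. All the orders fail with probability at most $N^{-14}$.

The second case requires $T<32\lambda^2N^2$, so it concerns at most $32\lambda^2N^4\le N^{11}$ queries. A union bound finishes the proof. ■

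## 4 Information Kept by the Oracle

Fix a setting $(u,\delta,B,\pi)$, and write $g_c=r(C_{u,c})$.

A *label* is a tuple $(v,c,q,a)$, where $v$ is a node, $c$ is a period of $u$, $q\in\{0,\dots,Q\}$ and $a$ is real. It represents a partial walk of length $q$ and reward $a$ that has reached $v$ and intends to use $C_{u,c}$ as its reserve.

The *position* of the label is the least integer $p$ with
$$p\ge\delta\lceil q/\delta\rceil+B\qquad\text{and}\qquad p\equiv q\pmod c.$$
Its *cell* is $(v,p)$. Its *score* is $a+g_c(p-q)/c$, the reward after padding to length $p$. Since $c\le\ell(u)<\delta$,
$$B\le p-q<B+2\delta.\tag{3}$$
The position is determined by $\lceil q/\delta\rceil\le64\lambda^2$ and an offset smaller than $\ell(u)$. So each node has at most
$$\omega=(64\lambda^2+1)\,\ell(u)\tag{4}$$
cells, and they can be indexed in an array.

Within a cell, order the labels by higher score, then by $\pi$-earlier period, then by smaller $q$. Two labels that agree in all three are equal, so this order is strict.

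If $W$ leads from $v$ to $y$ and $q+|W|\le Q$, we say that $(y,c,q+|W|,a+r(W))$ *extends* $(v,c,q,a)$ by $W$. The walk may be empty. A *seed set* $\mathcal I$ is a set of at most $\omega$ labels at $u$, and $\mathcal I^*$ is the set of all their extensions. These notions apply in $G$ and in $G^{\rm rev}$. The basic seed set is
$$\mathcal I_0=\{(u,c,0,0):c\text{ is a period of }u\}.$$

**Definition 3.** *A label of $\mathcal I^*$ is* unbeaten *if it is first in its cell among all labels of $\mathcal I^*$. It is* safe *if every label of $\mathcal I^*$ that it extends, itself included, is unbeaten.*

An algorithm that keeps only one label per cell never discards a label on the way to a safe one. The next lemma shows that the labels we need are safe.

**Lemma 4.** *Suppose the setting serves $(i,j,T)$, with $c^*$ as in Definition 2, and let $UC_{u,c^*}^{\,x}W$ attain $\kappa(c^*)$. Put $q^*=|U|+|W|$ and $a^*=r(U)+r(W)$.*

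*(a) The label $(j,c^*,|W|,r(W))$ is safe in $G$ for the seeds $\mathcal I_0$.*

*(b) The label $(i,c^*,|U|,r(U))$ is safe in $G^{\rm rev}$ for the seeds $\mathcal I_0$.*

*(c) Let $\mathcal I$ be a seed set containing $(u,c^*,|W|,r(W))$, in which the last two entries of every seed are the length and reward of a walk from $u$ to $j$ in $G$. Then $(i,c^*,q^*,a^*)$ is safe in $G^{\rm rev}$ for $\mathcal I$.*

**Proof.** Let $\beta$ be the label in question and $\mathcal I$ its seed set. We have $\beta\in\mathcal I^*$ because $q^*\le Q$. Let $\alpha=(v,c^*,q,a)\in\mathcal I^*$ be a label that $\beta$ extends. Suppose that $\alpha'=(v,c',q',a')\in\mathcal I^*$ lies in the same cell $(v,p)$ and precedes $\alpha$.

In each case $G$ has a walk $Y$ from $i$ to $j$ through $u$ with
$$|Y|=q'+q^*-q,\qquad r(Y)=a'+a^*-a.$$
In case (a), follow $U$, then a walk from $u$ to $v$ represented by $\alpha'$, then the walk by which $\beta$ extends $\alpha$. Case (b) is the mirror image. In case (c), the walk by which $\beta$ extends $\alpha$ leads in $G$ from $i$ to $v$, and $\alpha'$ represents a walk from $v$ through $u$ to $j$.

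Put $k=(p-q)/c^*$ and $k'=(p-q')/c'$. By (3) and Definition 2, we have $kc^*<B+2\delta\le xc^*$, so $k\le x$. At a visit of $Y$ to $u$, insert $k'$ copies of $C_{u,c'}$ followed by $x-k$ copies of $C_{u,c^*}$. The resulting walk $Y'$ has length
$$(q'+q^*-q)+(p-q')+xc^*-(p-q)=T$$
and reward
$$(a^*+xg_{c^*})+(a'+k'g_{c'})-(a+kg_{c^*})=D(i,j,T)+\operatorname{score}(\alpha')-\operatorname{score}(\alpha).$$

Since $\alpha'$ precedes $\alpha$, its score is at least as high. So the scores are equal and $Y'$ is optimal. By (3) we have $k'c'\ge B$, and so $Y'$ shows that $c'\in S(B)$. As $c^*$ is first in $S(B)$, the label $\alpha'$ can precede $\alpha$ only if $c'=c^*$ and $q'<q$. But then $Y'$ gives $\kappa(c^*)\le|Y|<q^*$, a contradiction. ■

## 5 Oracle Design

The algorithm uses one subroutine, which we construct in Section 6.

**Lemma 5.** *For a setting and a seed set $\mathcal I$, the procedure* Grow *returns a subset of $\mathcal I^*$ with at most one label per cell. Given the tables of Step 2 below, it takes $O(\lambda^6\ell(u)M)$ expected time. If the reaches are good, the output contains every safe label.*

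**Algorithm 1: AllHorizons**

*Preprocessing*

1. Draw the reaches and the orders.
2. For all nodes $v,y$ and all $t\le64\lambda^2\ell(v)$, compute $D(v,y,t)$ and $D(y,v,t)$ by (1), keeping parent pointers. These tables also supply the closed walks $C_{v,c}$.
3. For every setting $\sigma$, compute $\mathrm{Out}_\sigma=\mathrm{Grow}(G,\mathcal I_0)$ and $\mathrm{In}_\sigma=\mathrm{Grow}(G^{\rm rev},\mathcal I_0)$.

*Query $(i,j,T)$.* Return the largest of the following values, or $-\infty$ if there are none.

- **(A)** $D(i,v,t)+D(v,j,T-t)$, where $T\le64\lambda^2\ell(v)$ and $0\le t\le T$.
- **(B)** $a+a'+xg_c$, where $(i,c,q,a)\in\mathrm{In}_\sigma$ and $(j,c,q',a')\in\mathrm{Out}_\sigma$ for the same $\sigma$, and $x=(T-q-q')/c$ is a nonnegative integer.

### 5.1 Guarantees of AllHorizons

**Theorem 1.** *Let $G$ be any directed graph with $N\ge2$ nodes, $M\ge N$ edges and real edge rewards. AllHorizons preprocesses $G$ in $O(NM\log^{11}N)$ expected time, into a structure of size $\tilde O(N^2)$. It answers a query in $O(N\log^8N)$ time. Every finite answer comes with a compressed $T$-edge walk from $i$ to $j$ having that reward. With probability at least $1-N^{-2}$, the answer equals $D(i,j,T)$ for all $i,j$ and all $T\ge0$ simultaneously.*

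A compressed walk here is a list of $O(\log^2N)$ factors. Each factor points to a walk in the tables of Step 2 and gives its number of repetitions.

**Corollary 1.** *For any horizon $T$ and terminal rewards $b:V\to\mathbb R\cup\{-\infty\}$, the $N$ values $\max_j\{D(i,j,T)+b(j)\}$ can be computed in $\tilde O(NM)$ expected time, with error probability at most $N^{-2}$. For $b=0$ these are the oracle rewards $L(i,T)$.*

In matrix terms, the corollary applies the $T$-th max-plus power of a sparse matrix to a vector.

**Proof of Theorem 1.** *Correctness.* Every finite value in (A) or (B) is the reward of a $T$-edge walk from $i$ to $j$. With probability at least $1-N^{-4}-N^{-3}\ge1-N^{-2}$, the reaches are good and the conclusion of Lemma 3 holds. Assume both.

A short query is answered by (A). Any other query with finite value is served by a setting $\sigma$. By Lemmas 4 and 5, the label in Lemma 4(a) belongs to $\mathrm{Out}_\sigma$, and the label in Lemma 4(b) belongs to $\mathrm{In}_\sigma$. This pair contributes $D(i,j,T)$ to (B).

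*Preprocessing.* By (2), Step 2 takes $O(\lambda^4NM)$ time and stores $O(\lambda^4N^2)$ entries. Step 3 takes expected time
$$O\Big(\lambda^3\sum_u\lambda^6\ell(u)M\Big)=O(\lambda^{11}NM).$$
By (2) and (4), a node carries $O(\lambda^7N)$ labels over all settings. Grow derives each label from a seed in $O(\lambda^2)$ steps, each of which appends one factor (Section 6.3). We store these factors with the label.

*Queries.* By (2), there are $O(\lambda^4N)$ values in (A). To evaluate (B), prepare the labels of $\mathrm{Out}_\sigma$ at each node in advance. Group them by $(c,\ q'\bmod c)$, sort each group by $q'$, and store the prefix maxima of $a'-g_c\lfloor q'/c\rfloor$. This takes $O(\lambda^8N^2)$ time in total.

The admissible partners of a label $(i,c,q,a)$ are those in the group $(c,\ (T-q)\bmod c)$ with $q'\le T-q$. For each of them, $x=\lfloor(T-q)/c\rfloor-\lfloor q'/c\rfloor$. The best partner is therefore a stored prefix maximum, and binary search finds it in $O(\lambda)$ time. The total is $O(\lambda^8N)$. ■

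**Proof of Corollary 1.** Add a sink $z$, and an edge $(j,z)$ of reward $b(j)$ whenever $b(j)$ is finite. Then ask the $N$ queries $(i,z,T+1)$. ■

**Comments.** The min-plus convolution hypothesis says that no algorithm, even a randomized one, computes the min-plus convolution of two sequences of length $n$ in $O(n^{2-\varepsilon})$ time for some $\varepsilon>0$. It has two known consequences for shortest paths with at most $h$ edges.

- One such distance cannot be found in $O(h^{1-\varepsilon}M)$ time, even when $h$ and $N$ are both $\Theta(M^\eta)$, for any fixed $\eta\in[1/2,1]$ [2, Theorem 3].
- No structure built in $O(N^{4-\varepsilon})$ time answers such queries in $O(N^{1-\varepsilon})$ time [3, Corollary 1.5].

Negating the weights and adding loops of reward zero turns these queries into ours. So, under the hypothesis, neither time bound of Theorem 1 can be improved by a polynomial factor while the other is kept.

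The theorem also covers edges with integer travel times in $\{1,\dots,\tau\}$. Attach to each node an incoming path of $\tau-1$ new nodes with zero rewards, and let each edge enter that path at the appropriate point. Preprocessing then takes $\tilde O(N\tau(M+N\tau))$ time. With a single node, this recovers the quadratic bound for unbounded knapsack [7], up to logarithmic factors.

Our results concern planning with known means, and they do not give a new learning rate. They can be applied to estimates. If every estimated mean is within $\varepsilon$ of the truth, a walk that is optimal for the estimates loses at most $2\varepsilon T$ against the oracle, whatever the horizon and the switching costs.

### 5.2 Few Plans Cover All Horizons

A *plan* is a triple $(U,C,W)$, where $C$ is a closed walk, possibly empty, at the node where $U$ ends and $W$ begins. The plan *offers* the walks $UC^xW$ for $x\ge0$.

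**Theorem 2.** *In every network with real edge rewards, each node $i$ has a list of $O(N\log^7N)$ plans with the following property. Whenever $L(i,T)$ is finite, some plan on the list offers a $T$-edge walk from $i$ with reward $L(i,T)$. The lists of all nodes can be computed, in compressed form, in $\tilde O(NM)$ expected time, with error probability at most $N^{-2}$.*

**Proof.** Add a sink $z$ with an edge of reward zero from every node. It suffices to cover the queries $(i,z,T)$ and then delete the last edge of every plan.

For $T\le64\lambda^2N$, run (1) backward from $z$, and list one plan with empty $C$ for each $i$ and $T$ with finite value. No query with larger $T$ is short.

For every setting $\sigma$, form the seed set
$$\mathcal I=\{(u,c,q,a):(z,c,q,a)\in\mathrm{Out}_\sigma\}$$
and compute $\mathrm{Grow}(G^{\rm rev},\mathcal I)$. A resulting label $(i,c,q,a)$ represents a walk from $i$ through $u$ to $z$. Together with $C_{u,c}$ it gives a plan, which we add to the list of $i$.

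On the event used in the proof of Theorem 1, every remaining query with finite value is served by some $\sigma$. Lemmas 4(a) and 5 show that $\mathcal I$ satisfies the hypothesis of Lemma 4(c). Lemmas 4(c) and 5 then put an optimal plan on the list. The number of labels and the running time are bounded as before. The event has positive probability, so such lists always exist. ■

At least $N$ plans can be necessary. All walks offered by a plan end at the same node, and on a directed cycle the walks of lengths $0,\dots,N-1$ end at different nodes.

## 6 Growing Labels with Pruning

It remains to prove Lemma 5. Extending every label by one edge at a time would take up to $N$ passes over the table for a single path. We can afford only polylogarithmically many.

### 6.1 Searching a Forest

Consider a rooted forest whose vertices we call *tokens*. Each token lies in a cell, and the tokens of each cell are strictly ordered. A token is *clean* if it and all its ancestors are first in their cells. The forest may be much larger than the number of cells, and we want to find the clean tokens without reading all of it.

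The next lemma combines the heavy paths of Sleator and Tarjan [12] with the random-order pruning used in Cohen's least-element lists [13].

**Lemma 6.** *Suppose that:*

- *each cell contains at most one root, and a token in cell $\xi$ has at most $\Delta_\xi$ children;*
- *each token has at most one child marked* heavy*, the others being* light*, and each path from a root enters at most $\Lambda$ light children;*
- *the roots are given, and it takes constant time to find a token's cell, its heavy child or its next light child, or to compare two tokens of a cell.*

*Put $K=\sum_\xi(1+\Delta_\xi)$. A set of tokens containing all clean ones can be found in $O((\Lambda+1)K\log(2K))$ expected time.*

**Proof.** We work in rounds $0,\dots,\Lambda$. Each round has a list of *starts*, which in round $0$ are the roots. During a round each cell has at most one *holder*, and initially it has none.

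Process the starts in uniformly random order. From each start, descend along heavy children, making each token met the holder of its cell. Stop, without making that change, at the first token whose cell has an earlier-ordered holder or has already been visited by this descent. At the end of the round, output all the holders. Their light children are the starts of the next round.

*Correctness.* We show by induction that a clean token whose root path enters $k$ light children is a holder at the end of round $k$. The top of its heavy path is a root, or a light child of a clean token output in round $k-1$. So it is a start in round $k$. The tokens from that start down to our token are each first in their cells, and hence lie in different cells. The descent therefore installs all of them, and none is displaced later.

*Time.* A round has at most $K$ starts. Its cost is $O(K)$ plus the number of changes of holders. Fix a round and a cell $\xi$. Cut off each start's heavy path just before it first repeats a cell, so that it has at most one token in $\xi$.

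Between descents, call an unprocessed start a *threat* if processing it next would change the holder of $\xi$. Holders only improve, so a start that is not a threat never becomes one. We claim that, with $n$ threats among $m$ unprocessed starts, the expected number of further changes at $\xi$ is at most $H_n=\sum_{k=1}^n1/k$.

Use induction on $m$, the case $m=0$ being trivial. Rank the threats by their tokens in $\xi$. If the next start is not a threat, at most $n$ threats remain. If it is the $k$-th best threat, there is one change and at most $k-1$ threats remain. So the expectation is at most
$$\Big(1-\frac nm\Big)H_n+\frac1m\sum_{k=1}^n(1+H_{k-1})=H_n.$$
Summing over cells and rounds gives the bound. ■

### 6.2 Extending Along Paths

Fix a setting and a seed set $\mathcal I$. We describe everything in $G$, and the same description applies to $G^{\rm rev}$.

A *table* holds at most one label of $\mathcal I^*$ per cell. To *offer* a label is to store it if its cell is empty or it precedes the label stored there. Three facts follow from Definition 3.

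- **(F1)** If a safe label extends a label of $\mathcal I^*$ by $W$, then $W$ is optimal. Otherwise a better walk would give a higher score in the same cell.
- **(F2)** Every label of $\mathcal I^*$ that a safe label extends is safe, since extension is transitive.
- **(F3)** A safe label, once offered, stays in the table.

For a node $v$, the parent pointers of (1) form a tree $\mathcal T_v$ rooted at $(v,0)$. Its vertices are the pairs $(y,t)$ with $t\le\ell(v)$ and $D(v,y,t)$ finite. At each internal vertex, mark as heavy one child with a largest subtree. A light child has at most half of its parent's subtree, and $|\mathcal T_v|\le N^2+1$. So a root path enters at most $2\lambda$ light children. These trees are prepared once, within the time of Step 2.

The operation $\mathrm{Extend}(d)$ works on the following forest, which is never built explicitly. For each label $\alpha=(v,c,q,a)$ in the current table with $\ell(v)\ge d$, take a copy of $\mathcal T_v$ cut off below depth $\min(d,Q-q)$. Write its tokens as $(\alpha,y,t)$. Such a token *carries* the label
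$$(y,\ c,\ q+t,\ a+D(v,y,t))$$
and lies in that label's cell.

Order the tokens of a cell by their labels. Break ties by smaller $t$, and then by a fixed order on the labels $\alpha$. This order is strict. $\mathrm{Extend}(d)$ applies Lemma 6 to this forest and then offers the labels of all the tokens found.

**Lemma 7.** *$\mathrm{Extend}(d)$ takes $O(\lambda^2\omega M)$ expected time. Suppose the table holds a label at a node of reach at least $d$, and a safe label $\beta$ extends it by at most $d$ edges. Then the table holds $\beta$ after $\mathrm{Extend}(d)$.*

**Proof.** A token at node $y$ has at most as many children as $y$ has outgoing edges. So $K\le\omega(N+M)$ and $\Lambda=2\lambda$, and Lemma 6 gives the time bound.

By (F1), some token carries $\beta$. Let $\theta=(\alpha,y,t)$ be the first such token. It suffices to prove that $\theta$ is clean.

Let $\theta'=(\alpha,y',t')$ be $\theta$ or one of its ancestors. Since $\beta$ extends the label of $\theta'$, that label is unbeaten. Suppose $\theta''=(\alpha'',y',t'')$ precedes $\theta'$ in its cell. Then it carries the same label, and $(t'',\alpha'')$ is lexicographically smaller than $(t',\alpha)$.

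Follow the tree path to $\theta''$, and then the tree path from $\theta'$ to $\theta$. This walk extends $\alpha''$ to $\beta$ and has $t''+t-t'\le d$ edges. It is optimal by (F1). So $(\alpha'',y,t''+t-t')$ is a token that carries $\beta$ and precedes $\theta$, a contradiction. ■

### 6.3 The Procedure Grow

The operation $\mathrm{Jump}(k)$ considers every label $(v,c,q,a)$ that is in the table when it begins, and every period $t$ of $v$. It offers
$$\big(v,\ c,\ q+2^kt,\ a+2^kD(v,v,t)\big)$$
whenever $q+2^kt\le Q$. By (2), this takes $O(\omega\sum_v\ell(v))=O(\lambda^2\omega N)$ time.

**Algorithm 2: Grow**

1. Offer all the seeds to an empty table.
2. Repeat $13\lambda$ times:
   - for $h=0,\dots,\lambda-1$, run $\mathrm{Extend}(d_h)$, where $d_h=\min(N,2^{h+2})$;
   - for $k=0,\dots,\lfloor\log_2Q\rfloor$, run $\mathrm{Jump}(k)$.
3. Return the table.

**Proof of Lemma 5.** Every label offered lies in $\mathcal I^*$. There are $O(\lambda^2)$ operations, each taking $O(\lambda^2\omega M)$ expected time. By (4), the total is $O(\lambda^6\ell(u)M)$.

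Now assume the reaches are good, and let $\beta$ be safe. It extends a seed by a walk, which is optimal by (F1). We may take this to be the walk of Lemma 2, which has at most $13\lambda$ reference paths and powers. By (F2), the seed and its extensions by all prefixes of this walk are safe. In particular, the seed is in the table after Step 1. By (F3), it is enough to show that one repetition of Step 2 advances across the next reference path or power.

*A power $C_{v,t}^{\,x}$.* Here $t$ is a period of $v$ and $x\le Q$. The operations $\mathrm{Jump}(k)$ for the nonzero binary digits $k$ of $x$ cross this power, passing only through safe labels.

*A reference path $v_0,\dots,v_t$.* For each $h\ge0$ with $2^{h+1}-2\le t$, consider the $2^h$ positions from $2^h-1$ to $2^{h+1}-2$. By goodness, one of them, say $t_h$, has $\ell(v_{t_h})\ge d_h$. We have $t_0=0$, and $h\le\lambda-1$ because $t<N$.

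Cut the path at these positions. The piece starting at $t_h$ ends at $t_{h+1}$, or at $t$ if it is the last piece. In both cases it ends at a position no larger than $2^{h+2}-2$. It also has fewer than $N$ edges, so it has at most $d_h$ edges. By Lemma 7, the operations $\mathrm{Extend}(d_0),\mathrm{Extend}(d_1),\dots$ cross the pieces in turn.

So $\beta$ is in the final table. ■

## 7 Ideas

Randomness is used for the reaches, for ties between periods, and for the order of descents. We do not know whether a deterministic $\tilde O(NM)$ algorithm exists. We have made no attempt to reduce the powers of $\log N$, and the true number of plans in Theorem 2 could be $O(N)$.

A learning player revises its estimate of one arm at a time. It would be useful to update the structure after such a revision at a cost well below that of rebuilding it.
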